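\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithmic,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Hel}{\mathsf{H}}
\newcommand{\Inf}{\mathsf{I}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\Thin}{\mathsf{Thin}}

\begin{document}
\title{ThinLinQ: Link Scheduling with Near-Minimax Regret\\ for Dense D2D Networks with One-Bit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how fast a base station can learn which of $K$ interfering device-to-device (D2D) links to activate from one ACK/NACK bit per link and fading block. Desired links undergo Nakagami-$m$ fading, interfering links undergo Rayleigh fading, and the path losses are arbitrary and unknown. The guarantee of Kim and Lee for this problem is exponential in $K$ and is measured against a schedule that may be suboptimal. We first present an algorithm whose regret over $T$ blocks, measured against the optimal schedule, is $\tilde O(K^2\sqrt T)$ for every fixed $m$, uniformly over all path losses. When the optimum is unique with gap $\Delta$, its regret is also $O(K^4\Delta^{-1}\ln T)$ up to logarithmic factors in $K/\Delta$. We then prove that every algorithm has worst-case regret $\tilde\Omega(K^2\sqrt T)$ for $T\ge K^4$. This determines the minimax regret at these horizons up to logarithmic factors. The guarantees concern the throughput lost while learning; the algorithm is not computationally efficient.
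\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{evice-to-device} (D2D) links that share a band limit one another through interference, so a base station (BS) can raise the network throughput by silencing some of them. In a dense network the BS cannot collect all $K^2$ channel gains. It can, however, hear whether each active link decoded its packet. Scheduling then becomes a bandit problem with $2^K$ actions, and the cost of learning is the regret, i.e., the throughput lost relative to the best schedule.

In this paper, we determine this cost in the model of Kim and Lee \cite{KimLee}. We show that it is $K^2\sqrt T$ up to logarithmic factors once the horizon $T$ is at least $K^4$. The main difficulty is that a link which almost always fails reveals almost nothing about its interferers. The BS must therefore switch off useful links from time to time, and the price of doing so sets the minimax rate.

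\subsection{Related Works}

The closest work is \cite{KimLee}. Its BanditLinQ algorithm runs an upper confidence bound rule in each cluster of links. Theorem 2 of \cite{KimLee} bounds the regret against a quasi-optimal schedule by a multiple of $\ln T$. A cluster of $K_c$ links contributes $2^{K_c}-1$ terms to the multiplier, each proportional to $2^{K-K_c}$, and the proof treats the actions of the other clusters as uniformly random. The quasi-optimal schedule may fall short of the optimum by a constant, in which case the regret against the optimum is linear in $T$.

Bandit scheduling with a known conflict graph was studied in \cite{Lelarge}. For Rayleigh-faded interference, \cite{Dams,Halldorsson} give guarantees up to an approximation factor. In bandits with network interference, arbitrary interactions lead to bounds exponential in the number of interferers \cite{Agarwal}. For linear interactions with at most $s$ known interferers per unit, Wang \emph{et al.} \cite{Wang} obtained the rate $K\sqrt{sT}$, which never exceeds $K^{3/2}\sqrt T$. Our lower bound shows that fading interference is harder by a factor of about $\sqrt K$.

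For $m=1$ the ACK probability is log-linear in the schedule \cite{Kandukuri}. Results on generalized linear bandits \cite{Faury,LeeYunJun,Bakhtiari}, applied link by link, then suggest a leading term $K^2\sqrt T$. Those results need bounded parameters, and on general action sets their remaining terms grow with the inverse of the smallest slope of the mean function. Here that quantity is unbounded, and it can be exponential in $K$ even when all gains are bounded. A similar quantity enters the bounds for influence maximization with node-level feedback \cite{Zhang}, and the cost of flat regions in ridge bandits is analyzed in \cite{Rajaraman}. For $m\ge2$ the model is not generalized linear. We are not aware of an earlier $\mathrm{poly}(K)\sqrt T$ bound for it, or of a matching lower bound for any $m$.

Several of our tools are known. We use optimism with likelihood confidence sets \cite{Liu}, the counting argument behind the eluder dimension \cite{Russo}, and a stopping rule in the style of \cite{Kalyanakrishnan}. The lower bound adapts the moment-matching priors used for estimating an $\ell_1$ norm \cite{Lepski,CaiLow} to adaptive measurements.

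\subsection{Contributions}

Our results hold for every fixed positive integer $m$.

\begin{itemize}
\item We first propose \textit{ThinLinQ}, which schedules optimistically and occasionally silences a random subset of the chosen links. Its regret against the optimal schedule is $\tilde O(K^2\sqrt T)$, with no assumption on the path losses or the signal-to-noise ratio (SNR). When the optimum is unique, the regret is logarithmic in $T$ with a multiplier polynomial in $K$ (Theorem~\ref{thm:upper}). This removes both the exponential factor and the throughput gap from \cite[Theorem 2]{KimLee}.

\item Next, we prove a lower bound of order $\min\{K^{4/3}T^{2/3},K^2\sqrt T\}$, up to logarithmic factors, for all algorithms (Theorem~\ref{thm:lower}). Hence ThinLinQ is minimax optimal up to such factors for $T\ge K^4$. The two bounds do not match for $K\ll T\ll K^4$.
\end{itemize}

\section{System Model and Problem Statement}
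This section recalls the model of \cite{KimLee} and defines the regret.

\subsection{Network and Channel Model}
There are $K\ge2$ single-antenna links. The mean power gain from transmitter $\ell$ to receiver $k$ is $d_{k,\ell}^{-\beta_{k,\ell}}$, where the distances and the link-specific exponents are fixed and unknown. In each block, the fading power of desired link $k$ is $V_k/m$ with $V_k\sim\mathrm{Gamma}(m,1)$. The fading power $E_{k,\ell}$ of an interfering link is exponential with mean one. All these variables are independent across links and blocks.

A schedule is the set $S\subseteq[K]$ of active links. Link $k\in S$ returns an ACK when its spectral efficiency exceeds its target rate $r_k$. This event is
\begin{align}
V_k>\nu_k+\sum_{\ell\in S\setminus k}g_{k,\ell}E_{k,\ell},\qquad
\nu_k=\frac{m(2^{r_k}-1)}{{\sf snr}\,d_{k,k}^{-\beta_{k,k}}},\qquad
g_{k,\ell}={\sf snr}\,\nu_k\,d_{k,\ell}^{-\beta_{k,\ell}}. \label{eq:ack}
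\end{align}
Thus link $k$ is described by $\theta_k=(\nu_k,(g_{k,\ell})_{\ell\ne k})\in(0,\infty)^K$. We write $p_\theta(A)$ for the ACK probability of a link with parameter $\theta$ when its set of active interferers is $A$.

\subsection{Throughput Maximization with One-Bit Feedback}
In units of $r_{\max}=\max_k r_k$, the ergodic sum-throughput is
\begin{align}
\mu(S)=\sum_{k\in S}\frac{r_k}{r_{\max}}\,p_{\theta_k}(S\setminus k). \label{eq:mu}
\end{align}
Fix a maximizer $S^\star$ and let $\mu^\star=\mu(S^\star)$. The BS knows $m$, the target rates, and the horizon $T\ge2$. It chooses the schedule $S[t]$ of block $t$ from the earlier feedback bits. Its regret is
\begin{align}
\Reg[T]=\E\sum_{t=1}^T\big(\mu^\star-\mu(S[t])\big).
\end{align}
The gap is $\Delta=\mu^\star-\max_{S\ne S^\star}\mu(S)$. Silencing one link loses at most one unit, so $\Delta\le1$. Throughout, $c$ and $C$ are positive constants that depend only on $m$ and may change from line to line. The symbols $\lesssim$ and $\asymp$ hide such constants.

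\section{Near-Optimal Link Scheduling with One-Bit Feedback}
In this section, we describe the algorithm and state its regret. We begin with an identity that explains what the BS learns by silencing a link. Here $[z^j]$ extracts a power series coefficient.

\begin{lemma}\label{lem:pgf}
For $\theta=(\nu,g)$ and a set $S$ of interferers, let
\begin{align}
G_S(z)=e^{-\nu(1-z)}\prod_{\ell\in S}\frac1{1+g_\ell(1-z)},\qquad h(S)=[z^{m-1}]G_S(z).
\end{align}
Then, for $\ell\in S$,
\begin{align}
p_\theta(S)=[z^{m-1}]\frac{G_S(z)}{1-z},\qquad p_\theta(S\setminus\ell)-p_\theta(S)=g_\ell\,h(S). \label{eq:removal}
\end{align}
\end{lemma}
\begin{proof}
We have $\Prob(V_k>x)=\Prob(\mathrm{Poisson}(x)<m)$. Hence $p_\theta(S)=\Prob(N_S<m)$, where $N_S$ is Poisson with random mean $\nu+\sum_{\ell\in S}g_\ell E_\ell$. Its generating function is $G_S$. The second identity follows from $G_{S\setminus\ell}=(1+g_\ell(1-z))G_S$.
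\end{proof}

By \eqref{eq:removal}, single removals reveal the interference gains up to a common factor. We will show that one random removal experiment does the work of all single removals, for all receivers at once.

\subsection{ThinLinQ Algorithm for D2D Link Scheduling}
Let $S_\rho$ keep each element of $S$ independently with probability $\rho$. The operation $\Thin(S)$ draws $\rho$ with density $1/(\rho\ln 8K)$ on $[1/(8K),1]$ and returns $S_\rho$.

The algorithm runs in phases with accuracy $\epsilon=1/2,1/4,\ldots$ To \emph{probe} a schedule $S$, the BS draws $A=\Thin(S)$ and plays $S$ for one block. With probability $\epsilon$ it then plays one extra block, chosen uniformly among $A$, $\Thin(A)$, and a fresh copy of $\Thin(S)$.

Let $R=(KT)^3$. Let $\mathcal G$ be the grid of link parameters with $\nu\in(0,R]$ for which $\nu$ and all $g_\ell/(1+g_\ell)$ are positive multiples of $1/R$. Define
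\begin{align}
\gamma=\ln\big(|\mathcal G|(KT)^4\big)\asymp K\ln(KT),\qquad
\Hel(p,p')=\big(\sqrt p-\sqrt{p'}\big)^2+\big(\sqrt{1-p}-\sqrt{1-p'}\big)^2 .
\end{align}
Each phase starts with a calibration, which gives empirical ACK rates $\hat p_k(A)$ for $|A|\le1$. The confidence set $\Theta_k$ consists of the $\theta'\in\mathcal G$ that meet two conditions:
\begin{enumerate}
\item $\Hel(\hat p_k(A),p_{\theta'}(A))\le\epsilon/4$ whenever $|A|\le1$;
\item the log-likelihood under $\theta'$ of the bits of link $k$ in the probes of this phase is within $\gamma$ of its maximum over $\mathcal G$.
\end{enumerate}
If no point qualifies, we put $\Theta_k=\mathcal G$. Let $\overline\mu(S)$ and $\underline\mu(S)$ be the maximum and minimum of \eqref{eq:mu} over $\Theta_1\times\cdots\times\Theta_K$. Algorithm~\ref{alg} gives the procedure.

\begin{algorithm}[t]
\caption{ThinLinQ link scheduling algorithm (halted after $T$ blocks).}\label{alg}
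\begin{algorithmic}[1]
\FOR{$\epsilon=1/2,1/4,\ldots$}
\STATE Discard all earlier data.
\STATE Calibration: play each schedule of size one or two $\lceil24\ln(KT)/\epsilon\rceil$ times.
\FOR{$i=1,\ldots,n_\epsilon=\lceil K\gamma/\epsilon^2\rceil$}
\STATE Find the schedules $S^{(1)}$ and $S^{(2)}$ with the largest and second largest $\overline\mu$.
\IF{$\underline\mu(S^{(1)})>\overline\mu(S^{(2)})$}
\STATE Commit: play $S^{(1)}$ in all remaining blocks.
\ENDIF
\STATE Probe $S^{(1)}$, probe $S^{(2)}$, and update the confidence sets.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Regret of the ThinLinQ Algorithm}

\begin{theorem}\label{thm:upper}
For every positive integer $m$ there is a constant $C$ such that, for all $K,T\ge2$ and all path losses, SNRs, and target rates, ThinLinQ satisfies
\begin{align}
\Reg[T]\le C K^2\sqrt T\,\ln^C(KT). \label{eq:main}
\end{align}
If $\Delta>0$, it also satisfies
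\begin{align}
\Reg[T]\le \frac{CK^4\ln(KT)}{\Delta}\,\ln^C\frac{2K}{\Delta}. \label{eq:gap}
\end{align}
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

The algorithm does not need to know $\Delta$. Unlike BanditLinQ, it does use the fading model, including the value of $m$.

{\bf Remark 1 (Scheduling complexity):} ThinLinQ searches over exponentially many schedules and parameters. For arbitrary path losses, a polynomial-time substitute is unlikely to exist. Let the noise be negligible, and let the cross gains be very large on the edges of a graph and negligible elsewhere. With equal rates, $\mu^\star$ is then essentially the independence number. A polynomial-time policy satisfying \eqref{eq:main} would therefore solve the maximum independent set problem in randomized polynomial time.

\section{Fundamental Limit of Scheduling with One-Bit Feedback}
In this section, we show that the factor $K^2$ in \eqref{eq:main} cannot be reduced to a smaller power of $K$.

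\begin{theorem}\label{thm:lower}
For every positive integer $m$ there are $c>0$ and $K_0$ with the following property. Let $K\ge K_0$ and $K\le T\le\exp(K^{1/4})$. For every policy there is a network with equal target rates and all $\beta_{k,\ell}\in[3.5,4.5]$ on which
\begin{align}
\Reg[T]\ge\frac{c\,\min\{K^{4/3}T^{2/3},\,K^2\sqrt T\}}{\ln^3(KT)}.
\end{align}
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

For $T\ge K^4$, the hard network has a profitable core and order $K$ mutually exclusive weak links. A weak link succeeds with probability about $u$ if the core is configured in its favor, and almost never under a typical configuration. Learning its value takes about $K^2/u$ blocks in which much of the core is silent. The BS must either pay $K^4/u$ to examine all weak links or lose about $uT$. These costs balance at $u=K^2/\sqrt T$. The construction uses the fact that the exponents are link-specific.

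\begin{corollary}
For fixed $m$, all $K\ge2$, and all $T\ge K^4$, the minimax regret is $K^2\sqrt T$ up to a factor polynomial in $\ln(KT)$.
\end{corollary}
\begin{proof}
It remains to prove the lower bound when $K<K_0$ or $T>\exp(K^{1/4})$. In both cases $K^2\lesssim\ln^8T$. Two mutually blocking links, with all other links unable to succeed, form a two-armed Bernoulli bandit. Its minimax regret is $\Omega(\sqrt T)$ \cite{Auer}.
\end{proof}

\section{Conclusion}
We determined the minimax regret of D2D link scheduling with one-bit feedback, up to logarithmic factors, for every fixed Nakagami parameter and every $T\ge K^4$. Occasional random silencing lets the BS compete with the optimal schedule at a cost polynomial in the number of links. The rate for $K\ll T\ll K^4$ and the case of unknown $m$ remain open.

\section{Appendix}

\subsection{Proof for Theorem 1}
Steps 1 to 5 concern one link in one phase, and their sets are sets of interferers of that link. The true parameter is $\theta=(\nu,g)$, and primes mark quantities under an alternative $\theta'=(\nu',g')$. Put $L=\ln(K/\epsilon)$ and $\iota=(\epsilon/K)^2$. We write $x\lessapprox y$ for $x\le CL^Cy$.

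\subsubsection{Estimates for the ACK Probability}
Define $q_\ell=g_\ell/(1+g_\ell)$, $q(S)=\sum_{\ell\in S}q_\ell$, and, omitting the argument $S$,
\begin{align*}
\lambda=\nu+q(S),\qquad s=\min\{1,\lambda\},\qquad \pi=e^{-\nu}\prod_{\ell\in S}(1-q_\ell),\qquad v=p(1-p).
\end{align*}
Then $G_S=\pi e^{\nu z}\prod_{\ell\in S}(1-q_\ell z)^{-1}$. Its coefficients lie between those of $\pi e^{\lambda z}$ and $\pi/(1-\lambda z)$. Expanding $\ln G_S$ shows that $N_S$ is compound Poisson with unit jumps at rate $\lambda$, so it dominates $\mathrm{Poisson}(\lambda)$. Together with $\pi\le e^{-\lambda}$, these facts give
\begin{gather}
h\asymp\pi\lambda^{m-1},\qquad p\asymp\pi(1+\lambda)^{m-1}\lesssim e^{-\lambda/2}, \label{eq:e1}\\
1-p\asymp s^m,\qquad h\asymp p\,s^{m-1},\qquad v\asymp hs. \label{eq:e2}
\end{gather}
From \eqref{eq:removal}, \eqref{eq:e1}, and $h\le p$, we obtain for $\ell\notin A$
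\begin{align}
c(1+g_\ell)\le p(A)/p(A\cup\ell)\le1+g_\ell. \label{eq:e3}
\end{align}
Differentiating \eqref{eq:removal} gives, for $\ell\in S$,
\begin{align}
-(1+g_\ell)\frac{\partial p(S)}{\partial g_\ell}=[z^{m-1}]\frac{G_S(z)}{1-q_\ell z}\ge h(S). \label{eq:e4}
\end{align}
We also use the elementary inequality
\begin{align}
(p-p')^2\le2\,\Hel(p,p')\,(p+p')(2-p-p')\le 2\,\Hel(p,p'). \label{eq:e5}
\end{align}
Call $p$ and $p'$ \emph{comparable} if $p\asymp p'$ and $1-p\asymp1-p'$. This holds when $\Hel(p,p')\le v/16$ or $|p-p'|\le v/2$. By \eqref{eq:e2}, the corresponding values of $s$, $h$, and $v$ then agree up to constants.

For $\xi\in\mathbb C^S$, let $\|\xi\|_*=\|\xi\|_2+|\sum_\ell\xi_\ell|$. Let $f_S(a,\xi)$ be the change in $p(S)$, computed by \eqref{eq:removal}, when $\nu$ becomes $\nu+a$ and $g_\ell$ becomes $g_\ell+(1+g_\ell)\xi_\ell$.

\begin{lemma}\label{lem:analytic}
On the complex ball $|a|+\|\xi\|_*\le s/6$, the function $f_S$ is holomorphic and $|f_S(a,\xi)|\lesssim h(|a|+\|\xi\|_*)$.
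\end{lemma}
\begin{proof}
Let $|z|\le1/(2\lambda)$. Then $\sum_\ell|q_\ell z|\le1/2$, $|1-z|\le3/(2s)$, and $|G_S(z)|\le e\pi$. The perturbed generating function $\tilde G$ satisfies
\begin{align*}
\tilde G/G_S=e^{-a(1-z)}\prod_\ell(1+\xi_\ell b_\ell)^{-1},\qquad b_\ell=\frac{1-z}{1-q_\ell z}.
\end{align*}
Since $\sum_\ell|q_\ell z/(1-q_\ell z)|\le1$, we have $|\sum_\ell\xi_\ell b_\ell|\le|1-z|\|\xi\|_*$. Moreover $|\xi_\ell b_\ell|\le1/2$ and $\sum_\ell|\xi_\ell b_\ell|^2\le|1-z|\|\xi\|_2$. Hence
\begin{align*}
|\ln(\tilde G/G_S)|\le2|1-z|(|a|+\|\xi\|_*)\le1/2 .
\end{align*}
Thus $(\tilde G-G_S)/(1-z)$ is holomorphic on the disc and is $O(\pi(|a|+\|\xi\|_*))$ there. Cauchy's estimate for its coefficient of $z^{m-1}$, together with \eqref{eq:e1}, proves the claim.
\end{proof}

By Cauchy's estimates, on the ball of radius $s/12$ the first and second derivatives of $f_S$ are $O(h)$ and $O(h/s)$ in this norm. For $S\ne\emptyset$, put $u_S=(q_\ell/q(S))_{\ell\in S}$ and $F(a,\tau)=f_S(a,\tau u_S)$. Then $\|u_S\|_*\le2$, and $\partial_\tau F(0,0)\le-h$ by \eqref{eq:e4}. For a small constant $c_0$, we have $|\partial_\tau F-\partial_\tau F(0,0)|\le h/2$ on $|a|,|\tau|\le c_0s$.

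For a smaller constant $c_1$ and $|a|\le c_1s$, the map $\tau\mapsto\tau-F(a,\tau)/\partial_\tau F(0,0)$ is therefore a contraction of the disc $|\tau|\le c_0s$. Its fixed point $\tau_S(a)$ is holomorphic in $a$ and real for real $a$. On these discs,
\begin{align}
F(a,\tau_S(a))=0,\qquad|\tau_S(a)|\lesssim|a|,\qquad|F(a,\tau)|\ge\tfrac h2|\tau-\tau_S(a)|. \label{eq:ift}
\end{align}
Along the curve $\tau_S$, a change in noise is hidden by a rescaling of the interference.

\subsubsection{Consequences of the Calibration}
For an alternative $\theta'$, put $a=\nu'-\nu$, $\xi_\ell=(g'_\ell-g_\ell)/(1+g_\ell)$, and
\begin{align*}
D(S)=p'(S)-p(S),\qquad\Hel(S)=\Hel(p(S),p'(S)),\qquad\Inf(S)=\int_{1/(8K)}^1\E\,\Hel(S_\rho)\,{\rm d}\rho .
\end{align*}
Call $\theta'$ \emph{admissible} if $\Hel(A)\le\epsilon$ whenever $|A|\le1$. All alternatives in Steps 2 to 5 are admissible.

Fix a scale $\alpha\in[\epsilon,1]$. Call $S$ \emph{regular} if $v(S)\ge\omega\alpha$, where $\omega=C'L^{C'}$ and $C'$ is a sufficiently large constant depending only on $m$. The factors hidden in Steps 2 to 4 do not depend on $\omega$. Thus $\eta=\omega^{-1/(2m)}$ can be made small compared with all of them.

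\begin{lemma}\label{lem:calib}
(i) If $|A|\le1$ and $\max\{p(A),p'(A)\}\ge\omega\alpha$, then $1/2<p'(A)/p(A)<2$. If this hypothesis holds for $A=\{\ell\}$, then $1+g'_\ell\asymp1+g_\ell$.
(ii) If $S$ is regular, then $|a|\lesssim\eta\,s(S)$.
\end{lemma}
\begin{proof}
Part (i) follows from $|\sqrt p-\sqrt{p'}|\le\sqrt\epsilon$, monotonicity in $A$, and \eqref{eq:e3}.

For (ii), let $x=\min\{|a|,s(S)\}$. Let $p''$ be the interference-free ACK probability after moving $\nu$ by $x$ toward $\nu'$. Along this move, \eqref{eq:e1} and \eqref{eq:e2} show that the slope at noise level $y$ has size $\asymp p(\emptyset)\min\{1,y\}^{m-1}$. Hence $|p''-p(\emptyset)|\gtrsim p(\emptyset)x^m$. Also $p''\asymp p(\emptyset)$ and $2-p(\emptyset)-p''\lesssim s(S)^m$. Since $p''$ lies between $p(\emptyset)$ and $p'(\emptyset)$, \eqref{eq:e5} gives
\begin{align*}
\epsilon\ge\Hel(p(\emptyset),p'')\gtrsim p(\emptyset)\,x^{2m}/s(S)^m\gtrsim v(S)\,(x/s(S))^{2m}.
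\end{align*}
Thus $x\lesssim\eta s(S)$, which forces $x=|a|$.
\end{proof}

\subsubsection{Information Gained by Thinning}
Let $\bar g_\ell=\max\{g_\ell,g'_\ell\}$ and $\bar q_\ell=\bar g_\ell/(1+\bar g_\ell)$.

\begin{lemma}\label{lem:thin}
Let $S$ be regular with $\Hel(S)\le\alpha$. For $\ell\in S$, put $e_\ell=(g'_\ell h'(S)-g_\ell h(S))/(1+\bar g_\ell)$. Then
\begin{align*}
\|e\|_*\lessapprox\sqrt{v(S)\,\Inf(S)}+\iota .
\end{align*}
\end{lemma}
\begin{proof}
The values $p(S)$ and $p'(S)$ are comparable and at least $\epsilon$. By \eqref{eq:e1}, $Q:=\sum_{\ell\in S}\bar q_\ell\lesssim L$. Fix a real vector $x$ with $\|x\|_2\le1$, and put $d_\ell=(1+x_\ell)(1-\bar q_\ell)\in[0,2]$. For $0<\sigma\le\sigma_0:=1/(8+8Q)$, let $B$ contain each $\ell\in S$ independently with probability $\sigma d_\ell$. Define $\varphi(\sigma)=\E D(S\setminus B)$. By Lemma~\ref{lem:pgf},
\begin{align*}
\E\,p(S\setminus B)=[z^{m-1}]\frac{G_S(z)}{1-z}\prod_{\ell\in S}\big(1+\sigma d_\ell g_\ell(1-z)\big),
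\end{align*}
and likewise for $p'$. So $\varphi$ is a polynomial with $\varphi'(0)=\sum_\ell(1+x_\ell)e_\ell$. Since $d_\ell\bar g_\ell\le2\bar q_\ell$, its $j$th coefficient is at most $(4Q)^j$ in absolute value.

By \eqref{eq:e3}, \eqref{eq:e5}, and monotonicity,
\begin{align*}
D(S\setminus B)^2\lesssim v(S)\,\Hel(S\setminus B)\prod_{\ell\in B}(1+\bar g_\ell).
\end{align*}
Change measure to deletion with the common probability $\sigma$, and apply the Cauchy--Schwarz inequality. This gives
\begin{align*}
\varphi(\sigma)^2\lesssim v(S)\,\E\Hel(S_{1-\sigma})\prod_{\ell\in S}\Big[\frac{(1-\sigma d_\ell)^2}{1-\sigma}+\sigma d_\ell^2(1+\bar g_\ell)\Big].
\end{align*}
Each bracket equals $1+\sigma(d_\ell-1)^2/(1-\sigma)+\sigma d_\ell^2\bar g_\ell$, which is at most $1+C\sigma(x_\ell^2+\bar q_\ell)$. The product is thus bounded by a constant, and $\int_0^{\sigma_0}\varphi^2\lesssim v(S)\Inf(S)$.

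Let $P$ be the Taylor polynomial of $\varphi$ of degree $J=\lceil\log_2(1/\iota)\rceil$. Then $|P-\varphi|\le\iota$ on $[0,\sigma_0]$. The Markov and Nikolskii inequalities \cite{Borwein} on this interval state that
\begin{align*}
|P'(0)|\le\frac{2J^2}{\sigma_0}\max|P|,\qquad \max|P|^2\le\frac{(J+1)^2}{\sigma_0}\int_0^{\sigma_0}P^2 .
\end{align*}
Hence $|\sum_\ell(1+x_\ell)e_\ell|\lessapprox\sqrt{v\Inf}+\iota$. Taking $x=0$ bounds $|\sum_\ell e_\ell|$. Taking the supremum over $x$ then bounds $\|e\|_2$.
\end{proof}

\subsubsection{Linearization}
For nonempty regular $S$, Lemma~\ref{lem:calib} lets us define
\begin{align*}
\zeta_S=(\xi_\ell)_{\ell\in S}-\tau_S(a)u_S,\qquad
X_S=\sqrt{h/s}\,\Big(\zeta_S,\sum_\ell\zeta_{S,\ell}\Big),\qquad
Y_S=\nabla_\xi f_S\big(a,\tau_S(a)u_S\big)\cdot\zeta_S .
\end{align*}
Note that $\|X_S\|_2^2\asymp h\|\zeta_S\|_*^2/s$. Taylor's theorem at $(a,\tau_S(a)u_S)$, where $f_S$ vanishes, gives
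\begin{align}
\|X_S\|_2^2\le cv\quad\Longrightarrow\quad|D(S)|\lesssim\sqrt v\,\|X_S\|_2\ \text{ and }\ |D(S)-Y_S|\lesssim\|X_S\|_2^2 . \label{eq:taylor}
\end{align}

\begin{lemma}\label{lem:ident}
If $S\ne\emptyset$ is regular and $\Hel(S)+\Inf(S)\le\alpha$, then $\|X_S\|_2^2\lessapprox\Hel(S)+\Inf(S)+\iota$.
\end{lemma}
\begin{proof}
Put $\delta=(\sqrt{v(\Hel+\Inf)}+\iota)/h$, so that $\delta\lesssim\eta s$. It suffices to show $\|\zeta_S\|_*\lessapprox\delta$. By comparability, $t:=h/h'\asymp1$, and
\begin{align*}
g'_\ell-tg_\ell=(1+\bar g_\ell)e_\ell/h' .
\end{align*}
Lemma~\ref{lem:thin} gives $\|e/h'\|_*\lessapprox\delta$. In particular $|e_\ell/h'|\le1/2$, so $1+\bar g_\ell\asymp1+g_\ell\asymp1+tg_\ell$. The ratios of these three numbers are $1+O(\bar q_\ell)$, and $\sum_\ell\bar q_\ell\lesssim L$. Therefore the vectors
\begin{align*}
w_\ell=\frac{g'_\ell-tg_\ell}{1+g_\ell},\qquad\tilde w_\ell=\frac{g'_\ell-tg_\ell}{1+tg_\ell}
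\end{align*}
satisfy $\|w\|_*+\|\tilde w\|_*\lessapprox\delta$. On $S$ we have $\xi=\tau u_S+w$ with $\tau=(t-1)q(S)$.

We next show that $\tau$ is small. Mark quantities under the parameter $(\nu,xg)$ by a subscript $x$. Since $s_t\asymp s$, Lemma~\ref{lem:analytic} applies at $(\nu,tg)$ to the perturbation $(a,\tilde w)$. It gives $|p'-p_t|\lessapprox\eta v_t$. So $p_t$ is comparable with $p'$, and hence with $p$. Also $|p'-p|\lesssim\sqrt{v\alpha}\le\eta v$, and thus $|p_t-p|\lessapprox\eta v$. For $x$ between $1$ and $t$, the value $p_x$ lies between $p$ and $p_t$, so $h_x\asymp h$. By \eqref{eq:e4}, $-{\rm d}p_x/{\rm d}x\gtrsim h\,q(S)$. Integrating gives $|\tau|\lessapprox\eta s$.

The derivative bound for $f_S$ now yields $|F(a,\tau)|\le|D(S)|+Ch\|w\|_*\lessapprox h\delta$. By \eqref{eq:ift}, $|\tau-\tau_S(a)|\lessapprox\delta$. Since $\zeta_S=(\tau-\tau_S(a))u_S+w$, the lemma follows.
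\end{proof}

\begin{lemma}\label{lem:span}
There is a relation ``the list $\mathcal Q$ spans $S$'' among nonempty regular sets, independent of $\theta'$, with the following properties.
\begin{enumerate}
\item[(i)] A list in which no member is spanned by its predecessors has length at most $d_0$, where $d_0\lessapprox K$.
\item[(ii)] Suppose that $\mathcal Q$ spans $S$, $|\mathcal Q|\le d_0$, and $\sum_{A\in\mathcal Q}(\Hel(A)+\Inf(A))\le\alpha$. Then $|D(S)|\le v(S)/2$.
\item[(iii)] If in addition $\sum_{A\in\mathcal Q}\Hel(A)\le\alpha^2$, then $|D(S)|\lessapprox\alpha$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $a_0=\frac{c_1}2\min s(S)$, with the minimum over nonempty regular sets. Put $\xi_0=1$. Let $\Xi$ be the vector with entries $(a/a_0)^j\xi_\ell$, where $0\le j\le J=\lceil CL\rceil$ and $\ell$ is either $0$ or a member of some regular set. By Lemma~\ref{lem:calib}, $|a|\le a_0$ and these entries are $O(1)$. The dimension $d$ of $\Xi$ satisfies $d\lessapprox K$.

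Both $X_S$ and $Y_S$ are affine in $\xi$. Their coefficients are holomorphic in $a$ on $|a|\le2a_0$ and are bounded there by $(K/\epsilon)^C$. Truncating the Taylor series in $a$ gives
\begin{align*}
\|X_S-M_S\Xi\|_2\le\iota,\qquad|Y_S-\phi_S^\top\Xi|\le\iota .
\end{align*}
Here $M_S$ and $\phi_S$ do not depend on $\theta'$ and have norms at most $(K/\epsilon)^C$. We say that $\mathcal Q$ spans $S$ if
\begin{align*}
M_S^\top M_S\preceq\iota I+\sum_{A\in\mathcal Q}M_A^\top M_A\quad\text{and}\quad\phi_S\phi_S^\top\preceq\iota I+\sum_{A\in\mathcal Q}\phi_A\phi_A^\top .
\end{align*}
Appending an unspanned set at least doubles the determinant of one right-hand side. A list as in (i) of length $N$ thus satisfies $2^N\le(1+N(K/\epsilon)^C)^{2d}$, which proves (i).

Under (ii), Lemma~\ref{lem:ident} gives $\sum_{\mathcal Q}\|X_A\|_2^2\lessapprox\alpha$. The errors from truncation and from $\iota I$ are $\lessapprox K\iota\le\epsilon^2$. Hence $\|X_S\|_2^2\lessapprox\alpha$. By \eqref{eq:taylor}, $|D(S)|\lessapprox\sqrt{v\alpha}\le\omega^{-1/2}v$, which proves (ii).

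Under (iii), \eqref{eq:e5} and \eqref{eq:taylor} give
\begin{align*}
\sum_{\mathcal Q}Y_A^2\lesssim\sum_{\mathcal Q}D(A)^2+\Big(\sum_{\mathcal Q}\|X_A\|_2^2\Big)^2\lessapprox\alpha^2 .
\end{align*}
Hence $|Y_S|\lessapprox\alpha$, and \eqref{eq:taylor} for $S$ proves (iii).
\end{proof}

From now on $\omega$ is fixed, and hidden factors may depend on it.

\subsubsection{Total Error of Optimism}
Consider at most $n_\epsilon$ probes whose schedules contain the link. Let $S_i$ be its interferers in probe $i$, and let $A_i$ be its interferers in the thinned set $A$ of that probe. If $A$ does not contain the link, then $A_i$ is absent and contributes zero below. Let $\theta_i$ be an admissible alternative chosen before $A_i$ is drawn. A subscript $i$ on $D$, $\Hel$, or $\Inf$ refers to $\theta_i$.

\begin{lemma}\label{lem:count}
Suppose that every $\theta_i$ satisfies
\begin{align}
\sum_{j<i}\Big[\Hel_i(S_j)+\frac{\epsilon}{3\ln 8K}\big(\Inf_i(S_j)+\Hel_i(A_j)+\Inf_i(A_j)\big)\Big]\le3\gamma . \label{eq:conf}
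\end{align}
Then $\E\sum_i D_i(S_i)_+\lessapprox K\gamma/\epsilon$.
\end{lemma}
\begin{proof}
Let $\omega'=CL^C\omega$ with $C$ large. Call $i$ \emph{bad} if $D_i(S_i)>\omega'\alpha$. We show that the expected number of bad indices is $\lessapprox K\gamma/(\alpha\epsilon)$. Summing over dyadic $\alpha\in[\epsilon,1]$, and using $\epsilon n_\epsilon\lesssim K\gamma/\epsilon$, then proves the lemma. Below, $b\lessapprox\gamma/(\alpha\epsilon)$ is a sufficiently large integer.

\emph{Case 1: $S_i$ is empty or regular.} By \eqref{eq:e5} and \eqref{eq:conf}, at most $1+6\gamma/\alpha^2$ bad indices have $S_i=\emptyset$. For the others, maintain $b$ lists, initially empty, and append $S_i$ to the first list that does not span it. By \eqref{eq:conf}, some list satisfies $\sum(\Hel_i/\alpha^2+\Inf_i/\alpha)\le1$. This list cannot span $S_i$, by Lemma~\ref{lem:span}(iii). Every such index is therefore placed, and there are at most $bd_0$ of them.

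Now let $i$ be bad with $S=S_i$ not regular, and write $\theta'=\theta_i$. If $p(S)\ge1/2$, then $D(S)\le1-p(S)<2\omega\alpha$, a contradiction. Hence
\begin{align}
p(S)<2\omega\alpha,\qquad p'(S)>\omega'\alpha,\qquad q'(S)\lesssim L. \label{eq:dead}
\end{align}
Lemma~\ref{lem:calib}(i) gives $p_0:=p(\emptyset)\ge\omega'\alpha/2$ and $p'(\emptyset)<2p_0$. It also gives $1+g'_\ell\asymp1+g_\ell$ for $\ell\in S$. Let $C_1$ be a large constant.

\emph{Case 2: \eqref{eq:dead} holds and $q(S)\le C_1L$.} Call $A$ a \emph{witness} if $2\omega\alpha\le p(A)\le p'(A)/2$. A witness is nonempty and regular, and it has $D(A)\ge v(A)$. The list argument of Case 1, now with Lemma~\ref{lem:span}(ii), shows that $A_i$ is a witness for at most $bd_0$ indices. It remains to show that, at each index of Case 2, this happens with conditional probability $\gtrapprox1$.

Let $\psi(A)$ be $p(A)$ clipped to $[2\omega\alpha,4\omega\alpha]$. Differentiating $\E\psi(S_\rho)$ gives
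\begin{align*}
2\omega\alpha=\psi(\emptyset)-\psi(S)=\sum_{\ell\in S}\int_0^1\E\big[\psi(S_\rho\setminus\ell)-\psi(S_\rho\cup\ell)\big]{\rm d}\rho .
\end{align*}
Put $A=S_\rho\setminus\ell$. By \eqref{eq:e3}, the difference in brackets is at most $4\omega\alpha q_\ell$. It is nonzero only if $p(A)>2\omega\alpha$ and $p(A\cup\ell)<4\omega\alpha$. In that event, \eqref{eq:e3} and \eqref{eq:dead} give
\begin{align*}
p(A)<4\omega\alpha(1+g_\ell),\qquad p'(A)\gtrsim(1+g'_\ell)\,p'(S)\gtrsim\omega'\alpha(1+g_\ell),
\end{align*}
so $A$ is a witness. Some $\ell$ therefore satisfies $\int_0^1\Prob(S_\rho\setminus\ell\text{ is a witness})\,{\rm d}\rho\ge1/(2q(S))$.

Discarding $\rho<1/(8K)$ and $\rho>1-1/(8q(S))$ removes at most $1/(4q(S))$ from this integral. The event $\ell\notin S_\rho$ is independent of $S_\rho\setminus\ell$ and has probability $1-\rho$. The link itself survives with probability $\rho$, which cancels the factor $1/\rho$ in the density of $\rho$. So $A_i$ is present and is a witness with probability at least $1/(32q(S)^2\ln8K)\gtrapprox1$.

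\emph{Case 3: \eqref{eq:dead} holds and $q(S)>C_1L$.} Split these indices into $O(\ln K)$ classes by the power of two $\rho_0$ with $1\le\rho_0q(S)<2$. Fix one class, and let $\rho\in[\rho_0/2,\rho_0]\subseteq[1/(8K),1/2]$. Of the two sets $\{\ell\in S:q_\ell\ge1/2\}$ and $\{\ell\in S:q_\ell<1/2\}$, let $S^\circ$ be one with $q(S^\circ)\ge q(S)/2$. We claim that, for $\ell\in S^\circ$ and $A=S_\rho\setminus\ell$,
\begin{align}
\E\big[p(A)-p(A\cup\ell)\big]\asymp q_\ell\,\E\big[\pi(A)\lambda(A\cup\ell)^{m-1}\big]\gtrsim q_\ell\,p_0 . \label{eq:influence}
\end{align}
The first relation follows from \eqref{eq:removal} and \eqref{eq:e1}. For the second, note that $\E\pi(A)\ge e^{-\nu-4}$. Under the law of $A$ reweighted by $\pi(A)$, each $j\in S\setminus\ell$ is present with probability at least $\rho(1-q_j)$. The mean of $\lambda(A\cup\ell)$ under this law is thus at least $\nu+1/8$, for either choice of $S^\circ$. Jensen's inequality and $p_0\asymp e^{-\nu}(1+\nu)^{m-1}$ give \eqref{eq:influence}.

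For the alternative, $p'(A)-p'(A\cup\ell)\le2q'_\ell p_0$ by \eqref{eq:e3}. Put $x_\ell=(cq_\ell-2q'_\ell)_+$, with $c$ from \eqref{eq:influence}. The normalized, centered inclusion indicators of $S_\rho$ are orthonormal. Bessel's inequality therefore gives
\begin{align*}
\E D(S_\rho)^2\ge\rho(1-\rho)\,p_0^2\sum_{\ell\in S^\circ}x_\ell^2 .
\end{align*}
Since $D^2\lesssim p_0\Hel$, integration over $\rho$ gives $\Inf(S)\gtrsim p_0\rho_0^2\sum_{S^\circ}x_\ell^2$. The only property of the alternative used here is $p'(\emptyset)<2p_0$. So this bound holds under $\theta_i$ for every set of the class.

Let $N_\ell(i)$ count the indices $j\le i$ of the class with $\ell\in S_j^\circ$. By \eqref{eq:conf}, $p_0\rho_0^2\sum_\ell N_\ell(i)x_\ell^2\lessapprox\gamma/\epsilon$. On the other hand, \eqref{eq:dead} and the choice of $C_1$ give $\rho_0\sum_{S_i^\circ}x_\ell\gtrsim1$. The Cauchy--Schwarz inequality and $p_0\ge\alpha$ yield
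\begin{align*}
\sum_{\ell\in S_i^\circ}\frac1{N_\ell(i)}\ge\frac1b .
\end{align*}
At most $Kb$ indices have a term with $N_\ell(i)\le b$. For each other index, the terms with $b<N_\ell(i)\le2Kb$ sum to at least $1/(2b)$. Over all indices, such terms sum to at most $K\ln2K$. The class therefore has $O(Kb\ln 2K)$ indices.
\end{proof}

\subsubsection{Regret Bound}
The variable $N_S$ is a sum of independent Poisson and geometric variables, and only the first $m$ trials of each geometric variable affect the event $N_S<m$. So $p$ is $1$-Lipschitz in $\nu$ and $m$-Lipschitz in each $q_\ell$. Using \eqref{eq:e1} when $\nu>R$, we see that rounding to $\mathcal G$ changes each ACK probability by $O(K/R)$. By coupling, the regret changes by $O(K^3T^2/R)=O(1)$. The gap changes by $O(K^2/R)$, and \eqref{eq:gap} is trivial when $\Delta\lesssim K^2/R$. We may therefore assume that all true parameters lie in $\mathcal G$.

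Fix a phase. The Chernoff bound, and the fact that relative entropy dominates $\Hel$, show that each calibration estimate has $\Hel(\hat p,p)>\epsilon/4$ with probability at most $2(KT)^{-6}$. If no estimate does, the truth meets the first condition defining $\Theta_k$. Since $\sqrt{\Hel}$ is a metric, every parameter that meets this condition is then admissible.

Let $\Lambda(\theta')$ be the log-likelihood ratio of $\theta'$ to the truth for one link. Let $Z(\theta')$ be the sum in \eqref{eq:conf} under $\theta'$, taken over all completed probes of the phase. The square root of a one-bit likelihood ratio has mean $1-\Hel/2$. In a thinned block, the expectation of $\Hel$, counted as zero when the link is silent, is $\Inf/\ln8K$. Conditioning on the set $A$ of each probe thus shows that $\exp((\Lambda+Z)/2)$ is a supermartingale. So is $\exp(\Lambda)$.

By Ville's inequality and a union bound, with probability at least $1-2K(KT)^{-4}$ we have $\Lambda\le\gamma$ and $\Lambda+Z\le2\gamma$ for all links, grid points, and steps. Then the truth remains in $\Theta_k$, and every member of $\Theta_k$ has $Z\le3\gamma$. A violation of any of these bounds, including the calibration bounds, is called a failure. Failures in all phases contribute $O(1)$ to the regret. We stop counting at the first step that begins after a failure.

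Before a failure, any commitment is to an optimal schedule. Consider a step without commitment. If $S^{(1)}\ne S^\star$, both probed schedules have $\overline\mu\ge\mu^\star$. If $S^{(1)}=S^\star$, and $S^\star$ has already been probed $N$ times in this phase, then \eqref{eq:e5} gives
\begin{align*}
\overline\mu(S^{(2)})\ge\underline\mu(S^\star)\ge\mu^\star-K\min\{1,\sqrt{6\gamma/N}\}.
\end{align*}
The gaps of the probed schedules therefore sum to at most $\sum(\overline\mu-\mu)+CK\sqrt{\gamma n_\epsilon}$. Apply Lemma~\ref{lem:count} to each link with its optimistic parameters, separately for first and second probes. This gives
\begin{align}
\E\sum_{\text{probed }S}\big(\mu^\star-\mu(S)\big)\lessapprox K^2\gamma/\epsilon . \label{eq:phase}
\end{align}
Calibration and extra blocks number $O(K\gamma/\epsilon)$ in expectation, and each costs at most $K$. So the whole phase has regret $\lessapprox K^2\gamma/\epsilon$.

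If $T\le K\gamma$, then \eqref{eq:main} follows from $\Reg[T]\le KT$. Otherwise every phase that starts has $1/\epsilon\le2\sqrt{T/(K\gamma)}$. Summing over phases gives $CK^{3/2}\sqrt{\gamma T}\ln^C(KT)$, which proves \eqref{eq:main}.

If $\Delta>0$, each step adds at least $\Delta$ to the sum in \eqref{eq:phase}. By Markov's inequality, a phase that has started ends without commitment or failure with probability $\lessapprox K\epsilon/\Delta$. This is at most $1/8$ for all $\epsilon\le\epsilon_0$, for some dyadic $\epsilon_0$ with $1/\epsilon_0\lesssim(K/\Delta)\ln^C(2K/\Delta)$. The phase with accuracy $2^{-j}\epsilon_0$ is then reached without failure with probability at most $8^{-j}$. Summing over phases gives $CK^2\gamma\epsilon_0^{-1}\ln^C(K/\epsilon_0)$, which proves \eqref{eq:gap}. \hfill$\blacksquare$

\subsection{Proof for Theorem 2}

\subsubsection{The Networks}
We allow the values $0$ and $\infty$ for the parameters in \eqref{eq:ack}. The regret of a fixed policy is continuous in the ACK probabilities, so these values can be replaced by positive finite ones at the end. Any finite family of positive parameter sets can be realized with exponents in $[3.5,4.5]$. To see this, place the transmitters in one unit disc and the receivers in another at distance $d$, and set ${\sf snr}=d^4$. The required exponents tend to $4$ as $d\to\infty$.

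With $C_0$ a large constant, put
\begin{align*}
n=\lfloor K/4\rfloor,\qquad M=C_0\ln(KT)\lesssim K^{1/4},\qquad\kappa=M/n,\qquad J=\lceil\log_2K\rceil .
\end{align*}
Fix $u\in(0,1/4]$ and an integer $1\le b\le1/(4\kappa)$, to be chosen later. Let $\bar F(x)=\Prob(V_k>x)$, and define $\nu$ by $\bar F(\nu)=u$. Then $\nu\ge1$. The network has the following links.
\begin{itemize}
\item There are $n$ \emph{core pairs} $(i,+)$ and $(i,-)$. A core link has no noise, is blocked by its partner, and receives no other interference.
\item There are $n_g=\lfloor n/b\rfloor$ \emph{groups} of $b$ weak links. A weak link of group $j$ has noise $\nu$. It receives gain $\kappa(1\mp y_{j,i})$ from the core link $(i,\pm)$, where $y_{j,i}\in[-1,1]$. It is blocked by the links of all other groups and is unaffected by its own group.
\item The remaining links never succeed and cause no interference.
\end{itemize}
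Call a schedule \emph{dense} if at least $n/2$ core pairs have exactly one active link. Since $\mu^\star\ge n$, every other schedule has gap at least $n/2-bu\ge n/4$.

Let $Q_0$ put mass $2\cdot4^{-J}\binom{2J}{J+l}$ at $l/J$ for even $l$ with $|l|\le J$. Let $Q_1$ do the same for odd $l$. A difference of order $2J$ annihilates polynomials of lower degree, so these symmetric laws have equal moments of all orders below $2J$. The identity $\sum_{l=1}^J(-1)^{l-1}l\binom{2J}{J+l}=\binom{2J-2}{J-1}$ gives
\begin{align*}
\chi:=\E_{Q_1}|y|-\E_{Q_0}|y|=\frac{1}{J4^{J-1}}\binom{2J-2}{J-1}\ge\frac1{2J^2}.
\end{align*}
For $a\in\{0,1\}$, let $P_a=(1-1/M)\,\mathrm{Unif}\{-1,1\}+Q_a/M$. Under the \emph{null prior}, all $y_{j,i}$ are independent with law $P_0$. Under \emph{prior $j$}, the coordinates of group $j$ have law $P_1$ instead.

\subsubsection{Early ACKs Reveal Little}
Fix a group $j$, and let $N_0=c_0/\kappa^2$ for a small constant $c_0$. Let $\tau$ be the first block in which group $j$ either returns an ACK under a dense schedule or reaches a total of $N_0$ ACKs. Put $\tau=T$ if neither happens. Let $\Phi\in[-1,1]$ be any function of the history up to $\tau$, including the randomness of the policy.

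Fix all coordinates except $y=y_{j,i}$. Let $W_t(y)$ be the likelihood ratio of the first $t$ blocks relative to $y=0$, and let $\E_0$ denote expectation at $y=0$. Only bits of group $j$ contribute to $W_t$. Consider such a bit $Y$, with success probability $0<p\le1/4$ at $y=0$. By Lemma~\ref{lem:analytic}, whose proof allows zero gains, this probability extends holomorphically to complex $|y|\le4$ as $p(1+\delta)$ with $|\delta|\lesssim\kappa$. The likelihood ratio $w$ of the bit has $\E_0w=1$, and for a large enough constant $C$,
\begin{align*}
\E_0\big[|w|^2e^{-C\kappa^2Y}\big]=1+\frac{p|\delta|^2}{1-p}-p|1+\delta|^2\big(1-e^{-C\kappa^2}\big)\le1 .
\end{align*}
Thus $|W_t|^2e^{-C\kappa^2N_t}$ is a supermartingale, where $N_t$ counts the ACKs of group $j$. For large $K$, we have $N_\tau\le N_0+b\le2N_0$. Hence $\E_0|W_\tau-1|^2\le e^{2Cc_0}-1\le10^{-4}$ for small $c_0$.

It follows that $y\mapsto\E_0[W_\tau(y)\Phi]$ is holomorphic on $|y|\le4$ and stays within $0.01$ of its value at zero. We draw two conclusions. First, $P_0$ has mean zero, so
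\begin{align}
|\E_{\rm null}[y_{j,i}\Phi]|\le0.01 . \label{eq:assouad}
\end{align}
Second, the $l$th Taylor coefficient is at most $4^{-l}$ in absolute value. Changing the law of one coordinate from $P_0$ to $P_1$ therefore changes $\E\Phi$ by at most $2\sum_{l\ge2J}4^{-l}\le3K^{-4}$. Changing the $n$ coordinates one at a time gives
\begin{align}
|\E_{{\rm prior}\ j}\Phi-\E_{\rm null}\Phi|\le K^{-3}. \label{eq:swap}
\end{align}

\subsubsection{Some Group Is Not Examined}
For a schedule $S$, let $\sigma_i(S)$ be the sign of the active link of pair $i$ if exactly one is active, and zero otherwise. Suppose that $S$ is dense and $\sum_i\sigma_i(S)y_{j,i}<n/4$. The gains at a link of group $j$ then sum to at least $M/4$. By \eqref{eq:e1}, its ACK probability is $O(e^{-M/16})$. For large $C_0$, the probability that any such ACK occurs within $T$ blocks is at most $0.001$.

Let $\mathcal D$ be the event that group $j$ returns an ACK under a dense schedule in block $\tau$. Put $\Phi_i=\sigma_i(S[\tau])\mathbf 1_{\mathcal D}$. By \eqref{eq:assouad},
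\begin{align*}
0.01n\ge\E_{\rm null}\sum_i\Phi_iy_{j,i}\ge\frac n4\big(\Prob_{\rm null}(\mathcal D)-0.001\big)-0.001n .
\end{align*}
Hence $\Prob_{\rm null}(\mathcal D)\le0.05$ for every $j$.

Let $\Reg_0$ be the regret averaged over the null prior, and suppose that
\begin{align}
\Reg_0\le\frac{n\,n_gN_0}{80\,bu}. \label{eq:null}
\end{align}
The expected number of blocks that are not dense is at most $4\Reg_0/n$. Only one group can succeed in a block, so each block yields at most $bu$ weak ACKs in expectation. Some group $j$ thus receives at most $N_0/20$ expected ACKs in these blocks.

Let $\mathcal E$ be the event that, over the whole horizon, this group returns fewer than $N_0$ ACKs and none under a dense schedule. Markov's inequality and the bound on $\mathcal D$ give $\Prob_{\rm null}(\mathcal E)\ge0.9$. The event $\mathcal E$ is determined by the history up to $\tau$. By \eqref{eq:swap}, it has probability at least $0.89$ under prior $j$.

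\subsubsection{Regret under Prior $j$}
For each group $j'$, activate in every core pair the link with the smaller gain to that group. Let $p_{j'}$ be the resulting ACK probability of its links, and let $x_{j'}=\kappa\sum_i(1-|y_{j',i}|)$ be the total gain. A schedule in which only group $j'$ can succeed has value at most $n+bp_{j'}$. Indeed, filling an empty pair gains one unit and loses at most $b\kappa u\le1$, and reducing an occupied pair to its better link loses nothing.

The means of the $x_{j'}$ lie in $[0,1]$, and the mean of $x_j$ is smaller than the others by $\chi$. By Hoeffding's inequality, all $x_{j'}$ are within $\chi/4$ of their means, except with probability
\begin{align*}
2K\exp\big(-\chi^2n/(8M^2)\big)\le0.01
\end{align*}
for large $K$. We work on this event. The function $\bar F$ is $u$-Lipschitz on $[\nu,\infty)$, and the interference has standard deviation at most $\kappa\sqrt n$. Hence
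\begin{align*}
|p_{j'}-\bar F(\nu+x_{j'})|\le u\kappa\sqrt n=o(u\chi)\qquad(K\to\infty).
\end{align*}
Also $-\bar F'\asymp u$ on $[\nu,\nu+2]$, by \eqref{eq:e1} and \eqref{eq:e2}. Thus $p_j\gtrsim u$, and $p_j-p_{j'}\gtrsim u\chi$ for all $j'\ne j$.

Call a schedule \emph{promising} if it is dense and produces an ACK from group $j$ with probability at least $p_j/2$. Since $\mu^\star\ge n+bp_j$, every other schedule has gap $\gtrsim bu\chi$. Given the network, the probability that $\mathcal E$ occurs and at least $T/2$ promising blocks are played is at most $(1-p_j/2)^{T/2}$. This is below $0.1$ once $uT$ exceeds a constant. With probability at least $0.89-0.01-0.1$, at least half of the blocks therefore have gap $\gtrsim bu\chi$.

So either \eqref{eq:null} fails, or the regret under prior $j$ is $\gtrsim bu\chi T$. In both cases, some network has
\begin{align}
\Reg[T]\gtrsim\frac1{\ln^2(KT)}\min\Big\{\frac{K^4}{b^2u},\ buT\Big\}. \label{eq:tradeoff}
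\end{align}
For $T\ge K^4$, take $b=1$ and $u=K^2/(4\sqrt T)$. For $K\le T<K^4$, take $u=1/4$ and $b=\lceil(K^4/T)^{1/3}/(40M)\rceil$. For large $K$, both choices satisfy $b\le1/(4\kappa)$ and $uT\ge K/4$. Substituting them into \eqref{eq:tradeoff} proves the theorem. \hfill$\blacksquare$

\end{document}
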